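# The price of constant-input experiments in data-driven optimal control of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman generator methods that treat the input as an additional state learn from trajectories along which the input is constant. We determine how much this choice limits the learned controller. The unknown system is control-affine, with $n$ states and fewer inputs. Together with its value function, it lies in a small $C^s$ neighborhood of a smooth reference problem, where $s\ge3$ is an integer. The data are noisy state measurements from $M$ experiments whose initial states, bounded inputs and sampling times may be chosen adaptively. Up to logarithmic factors, the minimax excess cost with constant inputs is $M^{-2(s-1)/(2s+n)}$, and time-varying inputs give a strictly better exponent. For $s\le n+2$ their rate is $M^{-2(s-1)/(2s+n-1)}$, so holding the input costs exactly one state dimension. In that range, until the better rate is reached, an experiment with $P$ constant pieces is worth $P^2$ experiments with one. The minimax identification error does not reveal this loss, since its exponent is the same for all these input classes.

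**Keywords:** nonlinear optimal control, system identification, experiment design, minimax lower bounds

## 1. Introduction

When the dynamics of a nonlinear system are unknown, its optimal feedback has to be computed from experiments. The result depends on the identification method, on the solver for the Hamilton–Jacobi–Bellman (HJB) equation, and on the experiments themselves. The first two cannot restore information that the experiments did not collect.

Zeng et al. (2024) propose a complete procedure for control-affine systems. As in Mauroy and Gonçalves (2019), they append the equation $\dot u=0$ to the dynamics, so each recorded trajectory has a constant input. They identify the Koopman generator of the extended system through its Yosida approximation, and then apply policy iteration to the identified model. Their convergence statements are qualitative and concern exact measurements. Later work bounds the cost error in terms of the model error (Chen and Zhu, 2026; Lin et al., 2026). This leaves open how well any method can do with noisy constant-input data, and whether other inputs would do better.

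It is classical that experiments should be designed with the controller in mind (Hjalmarsson et al., 1996). For suitably excited models with finitely many parameters, the excess cost after $M$ experiments is of order $1/M$, and the design determines the constant (Wagenmaker et al., 2023; Lee et al., 2024). With partial observations, step inputs can fail to identify a bilinear system at all (Sontag et al., 2009). The closest nonparametric results are those of Schötz (2024) and Schötz and Siebel (2024), who obtain the minimax rate $M^{-s/(2s+n+2)}$ for estimating an autonomous $C^s$ vector field from noisy trajectories. They consider neither inputs nor control costs.

We show that, for smooth nonparametric classes, the input class changes the exponent of the excess cost. The reason is geometric. The optimal feedback is sensitive to model errors supported in thin tubes around optimal trajectories. The information that an experiment carries about one tube scales with the square of the time it spends there. A constant input can make a trajectory tangent to a tube of width $h$, but the trajectory leaves after a time of order $\sqrt h$. With $P$ constant pieces it can stay $P$ times longer.

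Our results concern underactuated systems in a small $C^s$ neighborhood, $s\ge3$, of a reference problem with a smooth value function, observed in Gaussian noise. Up to logarithmic factors, they are as follows.

- We prove a lower bound on the excess cost of every adaptive method whose inputs have at most $P$ polynomial pieces of degree at most $k$. For constant inputs it is $M^{-2(s-1)/(2s+n)}$, whatever the dictionary, generator approximation or PDE solver.
- We give a method with freely chosen sampling times that attains this bound for constant inputs. If $s\le n+2$, it attains the bound for every $P$ and every $k\le s-3$.
- We show that constant inputs are nevertheless rate-optimal for identification. We also bound the additional loss caused by reducing each trajectory to a Yosida statistic.

The proofs use several known ideas: converse optimality (Nevistić and Primbs, 1996), Assouad's method for adaptive designs (Arias-Castro et al., 2013), sublevel set estimates (Carbery et al., 1999), one-step correction of a preliminary estimate (van der Vaart, 1998), and multilevel estimation of integrals (Heinrich and Sindambiwe, 1999). Koltchinskii et al. (2007) observed that integrating a noisy vector field along a curve saves one dimension. The new point is how much of this saving a given input class makes available for control.

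## 2. Problem formulation

Let $1\le m<n$. The system and the cost of a feedback $u=\pi(x)$ are

$$\dot x=f(x)+g(x)u,\qquad J(x,\pi)=\int_0^\infty\big(Q(x(t))+|u(t)|^2\big)\,dt, \tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. A constant positive definite input weight can be absorbed into $g$. The function $Q$ is known and smooth, with $Q(0)=0$ and $Q(x)\ge c|x|^2$. The HJB equation and its feedback are

$$Q+DV\,f-\tfrac14|DV\,g|^2=0,\qquad \kappa=-\tfrac12(DV\,g)^T. \tag{2}$$

The following assumption is in force throughout.

**Assumption 1.** A reference system $(f_0,g_0)$ is given. It is smooth and bounded with all its derivatives, $f_0(0)=0$, and $g_0(0)$ has rank $m$. On a neighborhood of the origin, its HJB equation has a smooth solution $V_0$ with $V_0(0)=0$ and $V_0(x)\ge c|x|^2$.

Boundedness can be arranged by a cutoff. Such a local solution exists when the linearization is stabilizable, by the stable manifold argument of Lukes (1969). Fix $\bar v>0$ so that the sets $\Omega_a=\{V_0\le a\bar v\}$, $a\le4$, are compact in that neighborhood, and put $\Omega=\Omega_1$. Let $\kappa_0$ be the reference feedback, let $F_0=f_0+g_0\kappa_0$, and let $\mathcal L_0=F_0\cdot\nabla$ be the Koopman generator of the reference closed loop.

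**Definition 1 (Model class).** Fix an integer $s\ge3$ and a sufficiently small $\rho>0$. The class $\mathcal F$ consists of the pairs $(f,g)$ with $f(0)=0$ for which (2) has a solution $V$ on $\Omega_4$ with $V(0)=0$, $DV(0)=0$, and

$$\|f-f_0\|_{C^s(\mathbb R^n)},\quad \|g-g_0\|_{C^s(\mathbb R^n)},\quad \|V-V_0\|_{C^s(\Omega_4)}\ \le\ \rho .$$

**Definition 2 (Experiments).** Fix $K\ge1$, $\sigma>0$ and $u_{\max}\ge1+\max_{\Omega_4}|\kappa_0|$. An experiment specifies an initial state $x_0\in\mathbb R^n$, a duration $T\le1$, an open-loop input with $|u(t)|\le u_{\max}$, and times $t_1,\dots,t_K\in[0,T]$. It returns

$$Y_l=x(t_l)+\sigma\xi_l,\qquad l=1,\dots,K,$$

where the $\xi_l$ are fresh independent standard Gaussian vectors. It has *type $(k,P)$* if $[0,T]$ splits into at most $P$ intervals on each of which $u$ is a polynomial of degree at most $k$. For $P=\infty$, every measurable input with this bound is allowed.

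Constant inputs have type $(0,1)$. A *learner* knows $\mathcal F$ and performs at most $M$ experiments, each chosen using earlier outcomes and internal randomness. It returns a Lipschitz feedback $\hat\kappa$. We study the minimax excess cost

$$\mathcal R_{k,P}(M)=\inf_{\text{learners of type }(k,P)}\ \sup_{(f,g)\in\mathcal F}\ \mathbb E\,\frac1{|\Omega|}\int_\Omega\big(J(x,\hat\kappa)-V(x)\big)\,dx .$$

To express the rates, put $\ell_P(h)=\min\{1,Ph^{1/(k+2)}\}$ and let $H(M)$ be the solution $h$ of

$$M\,h^{2s+n-1}\,\ell_P(h)^2=1. \tag{3}$$

Explicitly,

$$H(M)^{2s-2}=\max\Big\{(MP^2)^{-\frac{2(s-1)}{2s+n-1+2/(k+2)}},\ M^{-\frac{2(s-1)}{2s+n-1}}\Big\}. \tag{4}$$

Constants $c,C>0$, including those in $O(\cdot)$, may depend on the reference problem, on $\Omega$, and on $s,k,\rho,K,\sigma,u_{\max}$. They do not depend on $M$, on $P$, or on the member of $\mathcal F$. The same applies to the threshold implicit in "large $M$".

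## 3. Preliminaries of optimal feedback and nonparametric estimation

### 3.1. Optimal feedback

Completing the square in (2) gives, for all $u$,

$$Q+|u|^2+DV(f+gu)=|u-\kappa|^2\quad\text{on }\Omega_4. \tag{5}$$

**Lemma 3.** There is $C_0$ such that the following hold for small $\rho$ and every $(f,g)\in\mathcal F$.

(a) We have $|\kappa-\kappa_0|\le C_0\rho|x|$ on $\Omega_4$. Suppose a Lipschitz feedback $\pi$ satisfies the same bound on $\Omega_a$, $a\le4$. Then its trajectories from $x\in\Omega_a$ remain in $\Omega_a$ and satisfy $|x(t)|\le Ce^{-ct}|x|$, and
$$J(x,\pi)-V(x)=\int_0^\infty|\pi-\kappa|^2(x(t))\,dt.$$

(b) If a trajectory of any Lipschitz feedback $\pi$ stays in $\Omega$ during $[0,t_*]$, then
$$J(x,\pi)-V(x)\ge\int_0^{t_*}|\pi-\kappa|^2(x(t))\,dt.$$

(c) On $\Omega_4$, the flow $S^t$ of $f+g\kappa$ satisfies $|DS^t|+|D^2S^t|\le Ce^{-ct}$. Moreover, for all $y$ and $h>0$,
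$$\int_0^\infty|S^tx|\,\mathbf 1\{|S^tx-y|\le h\}\,dt\le Ch.$$

**Proof.** Definition 1 gives $|D(V-V_0)|+|f-f_0|\le C\rho|x|$, with $C$ independent of $\rho\le1$. This yields the bound on $\kappa$, and $f+g\pi=F_0+O(\rho|x|)$. For small $\rho$ we get $DV_0(f+g\pi)\le-cV_0$. Invariance and decay follow, and integrating (5) proves (a).

Let $\bar V$ equal $\min\{V,2\bar v\}$ on $\Omega_4$ and $2\bar v$ elsewhere. It is Lipschitz and equals $V$ on $\Omega$. By (5), $\frac d{dt}\bar V\ge-Q-|u|^2$ almost everywhere along every trajectory. Finite cost forces $\liminf|x(t)|=0$, so $J\ge\bar V$. Apply this at $x(t_*)$ and integrate (5) up to $t_*$ to obtain (b).

The matrix $A_0=DF_0(0)$ is Hurwitz by (a), and $D(f+g\kappa)=A_0+O(\rho+|x|)$. All trajectories enter a fixed small ball in bounded time, so $|DS^t|\le Ce^{-ct}$. Variation of constants gives the same bound for $D^2S^t$. Finally, $\sqrt V$ is Lipschitz on $\Omega_4$ and decreases along $S^t$ at rate at least $c|S^tx|$. Between two visits to a ball of radius $h$ it decreases by at most $Ch$, which proves the last estimate. ∎

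In particular, $V$ is the optimal cost on $\Omega$.

### 3.2. Three standard tools

For $\omega\in\{\pm1\}^d$, let $\omega^j$ be $\omega$ with its $j$th sign reversed.

**Lemma 4 (Assouad).** Consider systems indexed by $\omega\in\{\pm1\}^d$. Suppose the loss under $\omega$ is at least $\sum_jE_j^\omega$, where the $E_j^\omega\ge0$ are functions of the learner's output and $E_j^\omega+E_j^{\omega^j}\ge\beta$. For a single experiment, let $\mathrm{KL}_j$ be the Kullback–Leibler divergence between its outcome laws under $\omega$ and $\omega^j$. If $\sum_j\mathrm{KL}_j\le d/(2M)$ for every $\omega$ and every allowed experiment, then every learner has expected loss at least $d\beta/4$ for some $\omega$.

**Proof.** Let $\mathbb P_\omega$ be the law of the whole record. By the chain rule, the mean over $j$ of $\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^j})$ is at most $1/2$. By Pinsker's and Jensen's inequalities, so is the mean total variation distance. Now sum
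$$\mathbb E_\omega E_j^\omega+\mathbb E_{\omega^j}E_j^{\omega^j}\ge\beta\big(1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\big)$$
over $j$ and average over $\omega$. ∎

**Lemma 5 (Sublevel sets).** If a smooth real function satisfies $|\psi^{(i)}|\ge\mu>0$ on an interval, with $i\ge1$, then $|\psi^{-1}(E)|\le C_i(|E|/\mu)^{1/i}$ for every Borel set $E$ of positive measure.

**Proof.** The case $i=1$ is a change of variables. For $i\ge2$, the classical sublevel estimate (Carbery et al., 1999) gives $|\{|\psi'|\le\delta\}|\le C_i(\delta/\mu)^{1/(i-1)}$. By Rolle's theorem, $\psi$ takes each value at most $i$ times. Hence $|\{|\psi'|>\delta,\ \psi\in E\}|\le i|E|/\delta$. Take $\delta=\mu^{1/i}|E|^{1-1/i}$. ∎

Let $\mathcal P$ be the polynomials on $\mathbb R^n$ of degree less than $s$. They interpolate uniquely on $\Lambda=\{\alpha\in\mathbb N_0^n:\sum_i\alpha_i<s\}$, with Lagrange basis $L_\alpha$. Choose $\chi_0\in C_c^\infty$ whose integer translates sum to one, and put $\varphi(x)=\sum_\alpha(\chi_0L_\alpha)(x+\alpha)$. For data $z=(z_y)$ on $h\mathbb Z^n$, define

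$$I_hz(x)=\sum_yz_y\,\varphi\big((x-y)/h\big).$$

**Lemma 6 (Reconstruction).** Let $\varphi$ be supported in $\{|x|\le R\}$. Suppose that on the ball of radius $Rh$ about $x$ we have $|z_y-A(y)|\le\beta$ and $|A-p|+h|D(A-p)|\le\beta$ for some $p\in\mathcal P$. Then $|I_hz-A|+h|D(I_hz-A)|\le C\beta$ at $x$.

**Proof.** By construction $I_h$ reproduces $\mathcal P$. Thus $I_hz-A=I_h(z-p)+(p-A)$, and boundedly many nodes contribute at $x$. ∎

## 4. Description of the method

The method fits a preliminary model from constant inputs. It then measures the error of this model along its own optimal trajectories, and makes one approximate step of policy iteration. In this section $k\le s-3$, and

$$N=\frac M{\log^3M},\qquad \eta=N^{-1/(2s+n+2)},\qquad \varepsilon=\max\{H(N)^{s-1},\eta^s\}. \tag{6}$$

### 4.1. Identification of a preliminary model

We follow the short-trajectory approach of Schötz (2024). Take each $y\in\eta\mathbb Z^n$ within distance one of $\Omega_4$, and each constant input $u$ equal to zero or a coordinate vector. Measure the state at each of the times $\eta,\dots,s\eta$ in $\lceil N\eta^n\log M\rceil$ experiments. Interpolate $y$ and these averages by a polynomial in time. Its derivative at zero estimates $f(y)+g(y)u$.

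Choose $(\tilde f,\tilde g)\in\mathcal F$ that minimizes the largest deviation from these estimates, to within $\eta^s$. Restricting the choice to a countable dense subset makes it measurable. Let $\tilde V,\tilde\kappa,\tilde S^t$ be the value function, optimal feedback and closed-loop flow of this model. Write

$$e(x,u)=(f-\tilde f)(x)+(g-\tilde g)(x)u.$$

Appendix C shows that, with probability at least $1-1/M$,

$$\|f-\tilde f\|_{C^i(\Omega_4)}+\|g-\tilde g\|_{C^i(\Omega_4)}\le C\eta^{s-i},\qquad i=0,1. \tag{7}$$

### 4.2. Measurement of the residual

Define the residual and its integrals by

$$r(x)=D\tilde V(x)\,e(x,\tilde\kappa(x)),\qquad A_\ell(y)=\int_0^\ell r(\tilde S^ty)\,dt .$$

A piecewise polynomial input generally cannot follow the curve $\tilde S^ty$. It can, however, stay within distance $Ch$ of it for a time $\ell_P(h)$. We remove the effect of this deviation by shifting the switching times at random and combining nearby initial states. Appendix B gives the construction and proves the following.

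**Lemma 7.** Assume (7) and let $M$ be large. Let $\eta^{s/(s-1)}\le h\le\eta$, $0<\ell\le\ell_P(h)$ and $y\in\Omega_2$. At most $C$ experiments of type $(k,P)$, designed from the preliminary model alone, produce a random variable $Z$ with

$$|\mathbb EZ-A_\ell(y)|\le C\ell h^s,\qquad \mathbb E\exp\big(t(Z-\mathbb EZ)\big)\le\exp(Ct^2|y|^2)\quad(t\in\mathbb R).$$

Thus the integration time can grow with $P$ while the noise stays bounded.

### 4.3. Policy improvement

Put $h_0=\varepsilon^{1/(s-1)}$ and $\ell_0=\ell_P(h_0)$. For $j\ge1$ put $\ell_j=2^{-j}\ell_0$ and $h_j=(\varepsilon/\ell_j)^{1/(s-1)}$. The $h_j$ increase, and $h_0\le\eta$ because $H(N)\le N^{-1/(2s+n)}$. Let $j_*$ be the last index with $h_j\le\eta$.

For each $j\le j_*$ and $y\in h_j\mathbb Z^n\cap\Omega_2$, average $\lceil Nh_j^n\log M\rceil$ independent copies of the variable in Lemma 7, with parameters $(h_j,\ell_j)$. Apply $I_{h_j}$ to these averages to obtain $\hat A_j$. With weights $\mu_0=\ell_0^{-1}\mathbf 1_{[0,\infty)}$ and $\mu_j=(2\ell_j)^{-1}\mathbf 1_{[0,\ell_j]}$ for $j\ge1$, define on $\Omega$

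$$\hat p(x)=\sum_{j=0}^{j_*}\int_0^\infty\mu_j(t)\,D\hat A_j(\tilde S^tx)\,D\tilde S^t(x)\,dt. \tag{8}$$

Let $\hat\kappa(x)$ be the projection of $-\frac12((D\tilde V+\hat p)\tilde g)^T(x)$ onto the ball with center $\kappa_0(x)$ and radius $C_0\rho|x|$. This feedback is Lipschitz, and we extend it to $\mathbb R^n$. By Lemma 3(a), it stabilizes every member of $\mathcal F$ on $\Omega$.

## 5. Theoretical convergence and its limits

We begin with the lower bound, which is proved in Appendix A.

**Theorem 8 (Lower bound).** Let $k\ge0$. For all large $M$ and all $1\le P\le\infty$,

$$\mathcal R_{k,P}(M)\ \ge\ \frac{c\,H(M)^{2s-2}}{\log M}.$$

The next theorem is proved in Appendix C.

**Theorem 9 (Upper bound).** Let $0\le k\le s-3$. For all large $M$ and all $1\le P\le\infty$, the method of Section 4 uses at most $M$ experiments of type $(k,P)$. Uniformly on $\mathcal F$, it satisfies

$$\mathbb E\sup_{x\in\Omega}\big(J(x,\hat\kappa)-V(x)\big)\le C(\log M)^6\Big(H(M)^{2s-2}+M^{-\frac{2s}{2s+n+2}}\Big).$$

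Write $\approx$ for equality up to constants and fixed powers of $\log M$.

**Corollary 10 (Minimax rates).**

(a) For every $s\ge3$, we have $\mathcal R_{0,1}(M)\approx M^{-2(s-1)/(2s+n)}$, and $\mathcal R_{0,\infty}(M)$ is smaller by a positive power of $M$.

(b) If $3\le s\le n+2$ and $k\le s-3$, then $\mathcal R_{k,P}(M)\approx H(M)^{2s-2}$ uniformly in $P$. In particular, with $P_*=M^{1/((k+2)(2s+n-1))}$,

$$\mathcal R_{k,P}(M)\approx\begin{cases}\mathcal R_{k,1}(MP^2),&P\le P_*,\\[2pt] M^{-2(s-1)/(2s+n-1)},&P\ge P_*.\end{cases}$$

**Proof.** We always have $\frac s{2s+n+2}>\frac{s-1}{2s+n}$. Also, $\frac s{2s+n+2}\ge\frac{s-1}{2s+n-1}$ exactly when $s\le n+2$. Combine the two theorems with (4). ∎

Zeng et al. (2024) assess identification by the mean absolute errors in $f$ and $g$. The minimax rate for this criterion does not distinguish the input classes. Let $\mathcal I_{k,P}(M)$ be the minimax expected value of $\int_\Omega(|\hat f-f|+|\hat g-g|)$ over $\mathcal F$, for learners that return a model.

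**Theorem 11 (Identification).** For all $k\ge0$, all $1\le P\le\infty$ and all large $M$,

$$cM^{-\frac s{2s+n+2}}\le\mathcal I_{k,P}(M)\le C(\log M)^2M^{-\frac s{2s+n+2}}.$$

**Proof.** The upper bound follows from (7), which uses only constant inputs. For the lower bound we conjugate the reference system by diffeomorphisms. Schötz and Siebel (2024) use conjugation for a related purpose in the autonomous case.

Take a small region in $\Omega\setminus\{0\}$ on which $DQ\ne0$ and the first column $X$ of $g_0$ is nonzero. Choose coordinates $z$ there with $z_1=Q$, and let $\mathbf e_2$ be the second coordinate vector. Put $h=M^{-1/(2s+n+2)}$ and take $d\ge ch^{-n}$ disjoint cubes $B_j$ of side $h$ and centers $z^j$. For a fixed nonzero $\phi\in C_c^\infty((-\frac12,\frac12)^n)$, set

$$\Psi_\omega(z)=z+ah^{s+1}\sum_j\omega_j\,\phi\big((z-z^j)/h\big)\,\mathbf e_2 .$$

Extended by the identity, $\Psi_\omega$ is a diffeomorphism that preserves $Q$ and each $B_j$. It is within $Ca$ of the identity in $C^{s+1}$. For small fixed $a$, the pushforward of $(f_0,g_0)$ therefore lies in $\mathcal F$, with value function $V_0\circ\Psi_\omega^{-1}$.

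For any input, its trajectory from $x_0$ is the image under $\Psi_\omega$ of the reference trajectory from $\Psi_\omega^{-1}(x_0)$. Reversing $\omega_j$ changes $x(t_l)$ by at most $Cah^{s+1}$, and changes nothing unless $x_0$ or $x(t_l)$ lies in $B_j$. At most $K+1$ indices are affected. Hence $\sum_j\mathrm{KL}_j\le Ca^2h^{2s+2}\le d/(2M)$ for small $a$.

On $B_j$ the pushforward of $X$ equals

$$X+\omega_jah^s\big[D\phi((z-z^j)/h)X(z^j)\big]\mathbf e_2+O(h^{s+1}).$$

Opposite signs are thus separated by $cah^{s+n}$ in $L^1(B_j)$. Lemma 4 gives the lower bound $cah^s$. ∎

Finally, the model of Zeng et al. depends on each measured trajectory only through a quadrature of
$$\lambda^2\int_0^{T}e^{-\lambda t}x(t)\,dt-\lambda x_0.$$
For $\lambda T\ge1$, this kernel has mass at least $\lambda/2$ and first moment at most one. The following bound covers positive quadratures with comparable moments.

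**Theorem 12 (Yosida data).** Let $1\le\lambda\le\sqrt M$. Suppose each experiment reveals only $\sum_lw_lY_l$, where $w_l\ge0$, $\sum_lw_l\ge\lambda/2$ and $\sum_lw_lt_l\le2$. Then, for every input type, the minimax excess cost is at least

$$c\,(\lambda^2/M)^{\frac{2(s-1)}{2s+n-1}},$$

with $c$ independent of $\lambda$.

The proof is at the end of Appendix A. If $\lambda=M^\gamma$ with $\frac1{2(2s+n)}<\gamma\le\frac12$, no processing of these statistics reaches even the constant-input rate.

## 6. Examples

Table 1 evaluates Corollary 10 for $s=3$ and $k=0$, in the dimensions of the four benchmarks of Zeng et al. (2024). Each row applies around any reference system of that size that satisfies Assumption 1.

*Table 1: Minimax excess cost, up to logarithmic factors.*

| $(n,m)$ | Constant inputs | Arbitrary bounded inputs | Sufficient number of pieces |
|---|---|---|---|
| $(2,1)$, pendulum | $M^{-1/2}$ | $M^{-4/7}$ | $M^{1/14}$ |
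| $(4,1)$, cartpole | $M^{-2/5}$ | $M^{-4/9}$ | $M^{1/18}$ |
| $(6,2)$, 2D quadrotor | $M^{-1/3}$ | $M^{-4/11}$ | $M^{1/22}$ |
| $(9,4)$, 3D quadrotor | $M^{-4/15}$ | $M^{-2/7}$ | $M^{1/28}$ |

In every row, reaching excess cost $\delta$ with constant inputs takes about $\delta^{-1/4}$ times as many experiments. About $\delta^{-1/8}$ pieces per experiment remove this factor.

## 7. Conclusion

For underactuated systems near a smooth reference problem, constant inputs are rate-optimal for identification but not for optimal control. When $3\le s\le n+2$, the loss is exactly one state dimension, and switching recovers it at a gain quadratic in the number of pieces.

The results are local and concern sample size only. The upper bound uses freely chosen sampling times and a fit over $\mathcal F$, with no claim of computational efficiency. The exact rate remains open for $k>s-3$, and for $s>n+2$ whenever the second term in Theorem 9 dominates.

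## References

E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59(1), 2013.

A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society*, 12(4), 1999.

G. Chen and G. Zhu. Data-driven optimal control via Koopman operators and Hamilton–Jacobi–Bellman equations. arXiv:2608.11808, 2026.

S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *Journal of Complexity*, 15(3), 1999.

H. Hjalmarsson, M. Gevers, and F. De Bruyne. For model-based control design, closed-loop identification gives better performance. *Automatica*, 32(12), 1996.

V. Koltchinskii, L. Sakhanenko, and S. Cai. Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing. *Annals of Statistics*, 35(4), 2007.

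B. D. Lee, I. Ziemann, G. J. Pappas, and N. Matni. Active learning for control-oriented identification of nonlinear systems. arXiv:2404.09030, 2024.

Y. Lin, Z. Duan, T. Li, N. Bai, and Z. Sun. Characterizing robustness in nonlinear optimal control: from stability to optimality. arXiv:2607.07570, 2026.

D. L. Lukes. Optimal regulation of nonlinear dynamical systems. *SIAM Journal on Control*, 7(1), 1969.

A. Mauroy and J. Gonçalves. Koopman-based lifting techniques for nonlinear systems identification. *IEEE Transactions on Automatic Control*, 65(6), 2019.

V. Nevistić and J. A. Primbs. Constrained nonlinear optimal control: a converse HJB approach. Technical report, California Institute of Technology, 1996.

C. Schötz. Nonparametric estimation of ordinary differential equations: snake and stubble. arXiv:2407.14989, 2024.

C. Schötz and M. Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993, 2024.

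E. D. Sontag, Y. Wang, and A. Megretski. Input classes for identifiability of bilinear systems. *IEEE Transactions on Automatic Control*, 54(2), 2009.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

A. Wagenmaker, G. Shi, and K. Jamieson. Optimal exploration for model-based RL in nonlinear systems. arXiv:2306.09210, 2023.

Z. Zeng, R. Zhou, Y. Meng, and J. Liu. Data-driven optimal control of unknown nonlinear dynamical systems using the Koopman operator. arXiv:2412.01085, 2024.

## Appendix A. Proofs of Theorems 8 and 12

We construct systems with a width parameter $h$ and an amplitude $a\in(0,1]$. Throughout, $h$ is small, and constants do not depend on $a$ or $h$.

**Step 1 (Coordinates).** The matrix $A_0=DF_0(0)$ is invertible, and $D\kappa_0(0)=-\frac12g_0(0)^TD^2V_0(0)\ne0$. Since $m<n$, some vector $z$ satisfies both

$$A_0z\notin\operatorname{range}g_0(0),\qquad D\kappa_0(0)A_0^{k+1}z\ne0.$$

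At a small multiple of $z$, the field $F_0$ and the columns of $g_0$ are therefore independent, and $\mathcal L_0^{k+1}\kappa_0\ne0$. Around that point choose coordinates $(\tau,\theta)\in\mathbb R\times\mathbb R^{n-1}$ in which $F_0=\partial_\tau$. Put $G=D\theta\,g_0$.

For small $r_0$, the box $\mathcal B=\{|\tau|,|\theta|_\infty\le5r_0\}$ lies in $\Omega\setminus\{0\}$. On $\mathcal B$, for a fixed vector $\nu$, we have

$$\operatorname{rank}G=m,\qquad|G^T\nu|\ge c,\qquad|\mathcal L_0^{k+1}\kappa_0|\ge c,\qquad\partial_\tau V_0\le-c. \tag{9}$$

**Step 2 (Systems).** Choose $\chi\in C_c^\infty(-3r_0,3r_0)$ equal to one on $[-2r_0,2r_0]$. Choose $\phi\in C_c^\infty((-\frac12,\frac12)^{n-1})$ with $\phi(z)=\nu\cdot z$ for $|z|_\infty\le\frac14$. List the points of $h\mathbb Z^{n-1}\cap[-r_0,r_0]^{n-1}$ as $\theta_1,\dots,\theta_d$, so that $d\asymp h^{1-n}$. Set

$$\psi_j=ah^s\chi(\tau)\,\phi\big((\theta-\theta_j)/h\big),\qquad\psi=\sum_j\omega_j\psi_j,\qquad V_\omega=V_0+\psi,$$

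and keep $g=g_0$. Define the drift by

$$f_\omega=f_0+b_\omega F_0,\qquad b_\omega=\frac{\frac14|D\psi\,g_0|^2-\partial_\tau\psi}{\partial_\tau V_0+\partial_\tau\psi},$$

with $f_\omega=f_0$ outside $\mathcal B$. The left side of the HJB equation (2) for $V_\omega$ equals

$$\partial_\tau\psi-\tfrac14|D\psi\,g_0|^2+b_\omega\,\partial_\tau V_\omega=0.$$

Moreover, $|D^i\psi|+|D^ib_\omega|\le Cah^{s-i}$ for $0\le i\le s$. All these systems therefore lie in $\mathcal F$ when $a$ is small.

The $\psi_j$ have disjoint supports, and $\partial_\tau\psi=0$ for $|\tau|\le2r_0$. Hence the dynamics on that part of $\mathcal B$ do not depend on $\omega$. The optimal feedback does. On the set $\mathcal C_j=\{|\tau|\le2r_0,\ |\theta-\theta_j|_\infty\le h/4\}$ it is

$$\kappa_\omega=\kappa_0-\tfrac12\,\omega_j\,ah^{s-1}G^T\nu. \tag{10}$$

**Step 3 (Excess cost).** Fix a Lipschitz feedback $\pi$, and let $E^\omega(x)\ge0$ be its excess cost in system $\omega$. Put $\mathcal D_j=\{|\tau|\le r_0,\ |\theta-\theta_j|_\infty\le h/8\}$. We claim that

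$$E^\omega(x)+E^{\omega^j}(x)\ge ca^2h^{2s-2}\qquad(x\in\mathcal D_j). \tag{11}$$

We may assume $E^\omega(x)\le h^{2s-2}$. The two closed-loop trajectories coincide until they leave $\mathcal C_j$. Let $t_*$ be the smaller of that exit time and $r_0/2$. Lemma 3(b) and (10) give $\int_0^{t_*}|\pi-\kappa_0|\,dt\le Ch^{s-1}$. Since $\dot x=(1+b_\omega)F_0+g_0(\pi-\kappa_0)$, for $t\le t_*$ we have

$$|\theta(t)-\theta(0)|+|\tau(t)-\tau(0)-t|\le Ch^{s-1}.$$

This is $o(h)$ because $s\ge3$, so $t_*=r_0/2$. Applying Lemma 3(b) to both systems yields

$$E^\omega(x)+E^{\omega^j}(x)\ge\tfrac12\int_0^{r_0/2}|\kappa_\omega-\kappa_{\omega^j}|^2dt.$$

Now (11) follows from (9) and (10). The sets $\mathcal D_j$ are disjoint and have volume at least $ch^{n-1}$. Thus the loss condition of Lemma 4 holds with

$$d\beta\ge ca^2h^{2s-2}. \tag{12}$$

**Step 4 (Time spent in the tubes).** Fix an experiment of type $(k,P)$, and let $x^0$ be its trajectory in the reference system. Let $T_j(t)$ be the time that $x^0$ spends, up to time $t$, in

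$$\mathcal T_j=\{|\tau|\le4r_0,\ |\theta-\theta_j|_\infty\le h\}.$$

These tubes have bounded overlap, so $\sum_jT_j(t)\le Ct$. Writing $T_j=T_j(T)$, we claim that

$$\sum_jT_j^2\le C\,\ell_P(h)^2\log(1/h). \tag{13}$$

This is immediate if $\ell_P(h)=1$. Otherwise $P$ is finite. Cut $[0,T]$ at the switching times and at the multiples of a small constant. This gives at most $CP$ intervals. Since the speed is bounded, $x^0$ stays in $\mathcal B$ on every interval on which it meets a tube.

Consider one such interval, of length $\delta$, and rescale it to $[0,1]$. The derivatives that follow refer to the rescaled time. The input is a bounded polynomial of degree at most $k$, so its derivatives and those of $x^0$ are bounded independently of $\delta$. With $w=u-\kappa_0(x^0)$ and $\theta=\theta(x^0)$, we have

$$(x^0)'=\delta(F_0+g_0w),\qquad\theta'=\delta\,Gw.$$

Repeated differentiation gives

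$$\big(\kappa_0(x^0)\big)^{(i)}=\delta^i(\mathcal L_0^i\kappa_0)(x^0)+O\Big(\sum_{l<i}|w^{(l)}|\Big).$$

For $i=k+1$ and $i=k+2$, the left side equals $-w^{(i)}$. Put $\Sigma=\sum_{l\le k+1}|w^{(l)}|$. By (9), the first case gives $\Sigma\ge c\delta^{k+1}$. The second then gives $|w^{(k+2)}|\le C\Sigma$.

The matrix $G$ has a smooth left inverse. By the Leibniz rule, $\Theta=\sum_{i=1}^{k+2}|\theta^{(i)}|$ is therefore comparable to $\delta\Sigma$, and

$$\Theta\ge c\,\delta^{k+2},\qquad|\theta^{(k+3)}|\le C\Theta.$$

By Gronwall's inequality, $\Theta$ varies by a bounded factor on $[0,1]$. So each $\theta^{(i)}$ with $1\le i\le k+2$ has Lipschitz constant at most $C\min\Theta$. We can thus split $[0,1]$ into at most $C$ subintervals such that, on each, one component of one such $\theta^{(i)}$ has modulus at least $c\delta^{k+2}$.

Fix one subinterval and any $q$ tubes. While $x^0$ is in their union, the selected component of $\theta$ lies in a set of measure at most $2qh$. By Lemma 5 and bounded overlap, the sum of the times spent in these tubes, in the original time scale, is at most

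$$C\delta\min\Big\{1,\big(qh/\delta^{k+2}\big)^{1/i}\Big\}\le C(qh)^{1/(k+2)}.$$

The $q$th largest of the $d$ occupation times is therefore at most $C(qh)^{1/(k+2)}/q$. The sum of their squares is at most

$$Ch^{2/(k+2)}\sum_{q\le d}q^{-1}\le Ch^{2/(k+2)}\log(1/h).$$

The triangle inequality in $\mathbb R^d$, applied over the at most $CP$ subintervals, proves (13).

**Step 5 (Information).** Let $x^\omega$ be the trajectory of the same experiment in system $\omega$. Gronwall's inequality gives $|x^\omega-x^0|\le Ch^s$. Hence $x^0(t)\in\mathcal T_j$ whenever $x^\omega(t)\in\operatorname{supp}\psi_j$. The difference $f_\omega-f_{\omega^j}$ vanishes outside that support and is bounded by $Cah^s$. A second use of Gronwall's inequality gives

$$|x^\omega(t)-x^{\omega^j}(t)|\le Cah^s\,T_j(t). \tag{14}$$

By (13),

$$\sum_j\mathrm{KL}_j=\frac1{2\sigma^2}\sum_{j,l}|x^\omega(t_l)-x^{\omega^j}(t_l)|^2\le Ca^2h^{2s}\ell_P(h)^2\log(1/h).$$

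Take $h=H(M)(\log M)^{-1/(2s+n-1)}$. Uniformly in $P$, we have $h\to0$ and $\log(1/h)\le C\log M$. By (3), the last display is at most $Ca^2h^{1-n}/M$. This is at most $d/(2M)$ for small fixed $a$. Lemma 4 and (12) give

$$\mathcal R_{k,P}(M)\ge ch^{2s-2}\ge cH(M)^{2s-2}/\log M,$$

which proves Theorem 8. ∎

**Proof of Theorem 12.** Use the systems of Steps 1–3. The revealed statistic is Gaussian with covariance $\sigma^2\sum_lw_l^2\,I$, and $\sum_lw_l^2\ge\lambda^2/(4K)$. By (14), the changes in its mean under the $d$ sign reversals have total length at most

$$Cah^s\sum_lw_l\sum_jT_j(t_l)\le Cah^s\sum_lw_lt_l\le Cah^s.$$

Thus $\sum_j\mathrm{KL}_j\le Ca^2h^{2s}/\lambda^2$. Take $h$ to be a small fixed multiple of $(\lambda^2/M)^{1/(2s+n-1)}$, and apply Lemma 4 with (12). ∎

## Appendix B. Proof of Lemma 7

Write $\tilde F(x,u)=\tilde f(x)+\tilde g(x)u$. Since $s\ge3$, the assumptions on $h$ imply

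$$h\eta^s\le h^s,\qquad\eta^{2s-1}\le h^s,\qquad\eta^{s-1}\le h. \tag{15}$$

**Step 1 (One experiment measures one line integral).** Let $u$ be an allowed input on $[0,T]$, and let $\gamma$ be a trajectory of $\tilde F$ with this input that stays in $\Omega_3$. Let $w(t)$ be a Lipschitz row vector with $|w|+|\dot w|\le B$. Denote by $\Phi$ the fundamental matrix of $D_x\tilde F(\gamma,u)$, and by $x$ the true trajectory from $\gamma(0)$.

By (7) and Gronwall's inequality, $|x-\gamma|\le C\eta^s$. Consequently

$$\tfrac d{dt}(x-\gamma)=D_x\tilde F(\gamma,u)(x-\gamma)+e(\gamma,u)+O(\eta^{2s-1}).$$

With $\Gamma(t)=\int_0^t\Phi^{-1}e(\gamma,u)\,dt'$, this gives $\Phi^{-1}(x-\gamma)=\Gamma+O(T\eta^{2s-1})$. Integration by parts yields

$$\int_0^Tw\,e(\gamma,u)\,dt=(w\Phi)(T)\,\Gamma(T)-\int_0^T(w\Phi)'\,\Gamma\,dt=\int\nu(dt)\,\Gamma(t).$$

Here $\nu$ is a known row-vector measure on $[0,T]$, with total variation $\|\nu\|\le CB$. If $\nu=0$, return zero. Otherwise draw $t$ from $|\nu|/\|\nu\|$, measure $Y=x(t)+\sigma\xi$, and return

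$$\|\nu\|\,\frac{d\nu}{d|\nu|}(t)\,\Phi(t)^{-1}\big(Y-\gamma(t)\big).$$

The mean of this variable is $\int_0^Tw\,e(\gamma,u)\,dt+O(BT\eta^{2s-1})$. Given $t$, it is Gaussian, with mean and standard deviation bounded in modulus by $CB$.

**Step 2 (Inputs with random switching times).** Put

$$\Delta=h^{1/(k+2)},\qquad\bar x(t)=\tilde S^ty,\qquad\bar u=\tilde\kappa(\bar x),\qquad\bar g=\tilde g(\bar x).$$

For large $M$, these functions are defined for $t\ge-\Delta$. The input $\bar u$ is bounded in $C^{s-1}$, and hence in $C^{k+2}$.

Let $\zeta$ be uniform on $[0,1)$, and cut the time axis at the points $(i+\zeta)\Delta$, $i\in\mathbb Z$. On each cell that meets $[0,\ell]$, let $u_\zeta$ be the $L^2$ projection of $\bar u$ onto polynomials of degree at most $k$. Let $v$ be the primitive of $u_\zeta-\bar u$ that vanishes at all cuts. It exists because $u_\zeta-\bar u$ has mean zero on each cell.

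Let $\Pi'$ be the projection of $z^{k+1}$ on $[0,1]$, minus $z^{k+1}$. Extend its primitive $\Pi$, with $\Pi(0)=\Pi(1)=0$, periodically. The function $b=\bar u^{(k+1)}/(k+1)!$ is Lipschitz, and Taylor's formula on each cell gives

$$\dot v=\frac h\Delta\,b(t)\,\Pi'\Big(\frac t\Delta-\zeta\Big)+O(h),\qquad v=h\,b(t)\,\Pi\Big(\frac t\Delta-\zeta\Big)+O(h\Delta). \tag{16}$$

In particular, $|u_\zeta|\le u_{\max}$ for small $\rho$ and large $M$. Since $\ell\le P\Delta$, the input $u_\zeta$ has at most $P+1$ pieces on $[0,\ell]$.

**Step 3 (Model trajectories).** For $\alpha\in\Lambda$, let $\gamma_\alpha$ be the trajectory of $\tilde F$ with input $u_\zeta$ and initial state $y+h\alpha+\bar g(0)v(0)$. Write $\gamma_\alpha=\bar x+\bar gv+z$. Then $z(0)=h\alpha$ and

$$\dot z=\tilde F(\gamma_\alpha,u_\zeta)-\tilde F(\bar x,u_\zeta)-\dot{\bar g}v.$$

Gronwall's inequality gives $|z|+|\dot z|\le Ch$ on $[0,\ell]$, so $\gamma_\alpha$ stays in $\Omega_3$.

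Let $\bar A=D_x\tilde F(\bar x,\bar u)$, with fundamental matrix $\bar\Phi$. Since $h\le\Delta$ and $|u_\zeta-\bar u|\le C\Delta$,

$$\dot z=\bar Az+(\bar A\bar g-\dot{\bar g})v+O(h\Delta).$$

Insert (16) and use variation of constants. The coefficient of $\Pi$ in the resulting integral is $h$ times a uniformly Lipschitz function. Replacing $\Pi$ by its mean therefore changes the integral by $O(h\Delta)$. It follows that $X_\alpha=(\gamma_\alpha-\bar x)/h$ satisfies

$$X_\alpha=\bar\Phi\alpha+z_*+\bar g\,b\,\Pi(t/\Delta-\zeta)+O(\Delta),\qquad\dot X_\alpha=\bar g\,\dot v/h+O(1), \tag{17}$$

where $z_*(t)$ is bounded and depends on neither $\alpha$ nor $\zeta$.

Let $\mathcal G$ be a $C^1$ matrix function on a fixed ball containing all these values. By (16) and (17),

$$\mathcal G(X_\alpha)\dot v=\frac h\Delta\,\mathcal G\big(\bar\Phi\alpha+z_*+\bar g\,b\,\Pi\big)\,b\,\Pi'+O(h\|\mathcal G\|_{C^1}).$$

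For fixed $t$, the first term is a function of the scalar $\Pi$ multiplied by $\Pi'$. Its integral over one period in $\zeta$ vanishes. Hence

$$\big|\mathbb E_\zeta[\mathcal G(X_\alpha)\dot v]\big|\le Ch\|\mathcal G\|_{C^1}. \tag{18}$$

**Step 4 (Interpolation weights).** Consider the linear map

$$\mathsf M_t:\mathcal P\to\mathbb R^\Lambda,\qquad\mathsf M_tp=\big(\mathbb E_\zeta\,p(X_\alpha(t))\big)_\alpha.$$

By (17), up to an error $O(\Delta)$, it first averages $p$ over bounded translations and then evaluates at the points $\bar\Phi(t)\alpha$. The averaging is the identity plus a map that lowers degree, so it has a bounded inverse. The evaluation also has a bounded inverse, since $\bar\Phi$ and $\bar\Phi^{-1}$ are bounded. Thus $\|\mathsf M_t^{-1}\|\le C$ for large $M$.

By (17) and (18) with $\mathcal G=Dp\,\bar g$, we also have $\|\dot{\mathsf M}_t\|\le C$ almost everywhere. There are therefore weights $c_\alpha(t)$, independent of $\zeta$, such that

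$$|c_\alpha|+|\dot c_\alpha|\le C,\qquad\sum_\alpha c_\alpha\,\mathbb E_\zeta\,p(X_\alpha)=p(0)\quad(p\in\mathcal P).$$

Apply this identity to the Taylor polynomial of $X\mapsto e(\bar x+hX,\bar u)$. Since $e$ is bounded in $C^s$,

$$\sum_\alpha c_\alpha\,\mathbb E_\zeta\,e(\gamma_\alpha,\bar u)=e(\bar x,\bar u)+O(h^s).$$

Replacing $\bar u$ by $u_\zeta$ on the left adds the terms $c_\alpha\mathbb E_\zeta[(g-\tilde g)(\bar x+hX_\alpha)\dot v]$. By (18), (7) and (15), these are $O(h\eta^s)=O(h^s)$.

Put $w_\alpha=c_\alpha\,D\tilde V(\bar x)$. Lemma 3 gives $|w_\alpha|+|\dot w_\alpha|\le C|y|$, and we have shown that

$$\mathbb E_\zeta\sum_\alpha\int_0^\ell w_\alpha\,e(\gamma_\alpha,u_\zeta)\,dt=A_\ell(y)+O(\ell h^s). \tag{19}$$

**Step 5 (The estimator).** Draw $\zeta$. If $(0,\ell)$ contains a cut, split $[0,\ell]$ at the first one. Each part then has at most $P$ pieces. For each $\alpha$ and each part, apply Step 1 with weight $w_\alpha$, starting from the value of $\gamma_\alpha$ at the left endpoint of that part. Let $Z$ be the sum of the results.

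This uses at most $2|\Lambda|$ experiments. The bound on the mean follows from (19) and (15). Given $\zeta$ and the sampling times, $Z$ is Gaussian, with mean and standard deviation bounded in modulus by $C|y|$. Hoeffding's lemma, applied to the conditional mean, gives the exponential moment bound. ∎

## Appendix C. Proof of Theorem 9

For $1\le j\le j_*$ we have $\ell_j\ge\varepsilon\ge1/M$, so $j_*\le C\log M$. Also $N\eta^n\ge Nh_j^n\ge1$ for $j\le j_*$. The preliminary fit and each level therefore use at most $CN\log M$ experiments. The total is at most $CN\log^2M\le M$ for large $M$.

**Step 1 (Preliminary model).** Trajectories with constant input are bounded in $C^{s+1}$ as functions of time. Each derivative estimate of Section 4.1 thus has bias $O(\eta^s)$. Its Gaussian noise has standard deviation at most

$$C\eta^{-1}(N\eta^n\log M)^{-1/2}=C\eta^s/\sqrt{\log M}.$$

With probability at least $1-1/M$, all these estimates have error at most $C\eta^s$. The true system is a candidate in the fit, so $f-\tilde f$ and $g-\tilde g$ are then $O(\eta^s)$ on the grid. Lemma 6, with zero data and Taylor polynomials, gives (7). From now on we condition on a preliminary model that satisfies (7).

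Apply $\tilde\kappa$ to the true system and integrate $\frac d{dt}\tilde V$. Lemma 3(a) gives $V\le J(\cdot,\tilde\kappa)\le\tilde V+C\eta^s$ on $\Omega_4$. Exchanging the two systems gives the opposite bound. The set $\Omega_4$ has smooth boundary, so the interpolation inequality $\|\psi\|_{C^i}\le C\|\psi\|_{C^0}^{1-i/s}\|\psi\|_{C^s}^{i/s}$ applies. It yields

$$\|V-\tilde V\|_{C^i}\le C\eta^{s-i}\quad(i\le2),\qquad\|\kappa-\tilde\kappa\|_{C^i}\le C\eta^{s-1-i}\quad(i\le1). \tag{20}$$

**Step 2 (Value functions).** Subtract the identities (5) for the two systems at $u=\tilde\kappa$. This gives

$$D(V-\tilde V)(\tilde f+\tilde g\tilde\kappa)=-(r+q),\qquad q=D(V-\tilde V)\,e(\cdot,\tilde\kappa)-|\kappa-\tilde\kappa|^2 .$$

Hence $V-\tilde V=\int_0^\infty(r+q)\circ\tilde S^t\,dt$. By (7) and (20), we have $|Dr|\le C\eta^{s-1}$ and $|Dq|\le C\eta^{2s-3}\le C\varepsilon$.

Let $p_*$ be the expression (8) with $A_{\ell_j}$ in place of $\hat A_j$. In its term $j=0$, the function $D(r\circ\tilde S^t)$ has weight $\min\{t/\ell_0,1\}$. In term $j\ge1$, its weight is $\min\{t/\ell_j,1\}-\min\{t/\ell_{j-1},1\}$. The sum telescopes:

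$$p_*=\int_0^\infty\min\{t/\ell_{j_*},1\}\,D(r\circ\tilde S^t)\,dt.$$

Since $h_{j_*+1}>\eta$, we have $\ell_{j_*}\eta^{s-1}\le2\varepsilon$. Lemma 3(c) now gives

$$|DV-D\tilde V-p_*|\le C\varepsilon\quad\text{on }\Omega. \tag{21}$$

**Step 3 (Bias).** Each pair $(h_j,\ell_j)$ satisfies the hypotheses of Lemma 7. For $t\le1$, the function $r\circ\tilde S^t$ is a sum of products $a_i\cdot(e_i\circ\tilde S^t)$. Here $e_i$ is an entry of $f-\tilde f$ or $g-\tilde g$, and both $a_i$ and $\tilde S^t$ are bounded in $C^{s-1}$.

Expand a derivative of order $s-1$ of such a product. A term in which $a_i$ or $\tilde S^t$ is differentiated $s-1$ times contains $e_i$ or $De_i$. It is thus $O(\eta^{s-1})$, which is $O(h_j)$ by (15). All other terms are bounded in $C^1$. Consequently $D^{s-1}A_{\ell_j}$ oscillates by at most $C\ell_jh_j$ on balls of radius $Rh_j$ centered in $\Omega$.

Taylor's formula and Lemmas 6 and 7 give

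$$|D(\mathbb E\hat A_j-A_{\ell_j})|\le C\ell_jh_j^{s-1}\quad\text{on }\Omega.$$

Put $\beta_0=1$ and $\beta_j=\ell_j$ for $j\ge1$. Then $\int\mu_je^{-ct}dt\le C\beta_j/\ell_j$ and $\beta_jh_j^{s-1}=\varepsilon$. Each level therefore contributes at most $C\varepsilon$ to $|\mathbb E\hat p-p_*|$.

**Step 4 (Noise).** The centered part of level $j$ in (8) is $\sum_y\xi_yG_y(x)$, where

$$G_y(x)=h_j^{-1}\int_0^\infty\mu_j(t)\,D\varphi\big((\tilde S^tx-y)/h_j\big)\,D\tilde S^t(x)\,dt.$$

The $\xi_y$ are independent and sub-Gaussian, with variance proxy $C|y|^2/(Nh_j^n\log M)$. On the support of the integrand, $|y|\le|\tilde S^tx|+Rh_j$. The two parts of Lemma 3(c) give

$$\sum_y|G_y|\le\frac{C\beta_j}{h_j\ell_j},\qquad|y|\,|G_y|\le\frac C{\ell_j}.$$

The nodes are bounded, so $\sum_y|y|^2|G_y|^2\le C\beta_j/(h_j\ell_j^2)$. Each component of the level therefore has variance proxy at most

$$\frac{C\beta_j}{N\ell_j^2h_j^{n+1}\log M}. \tag{22}$$

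We check that (22) is at most $C\varepsilon^2/\log M$. For $j=0$, this follows from (3) and $h_0\ge H(N)$. For $j\ge1$, substitute $\ell_j=\varepsilon h_j^{1-s}$. It then suffices that $N\varepsilon^3h^{n+2-s}\ge1$ for $h\in[h_0,\eta]$. This expression is monotone in $h$, and at the endpoints

$$N\varepsilon^3h_0^{n+2-s}=Nh_0^{2s+n-1}\ge1,\qquad N\varepsilon^3\eta^{n+2-s}\ge N\eta^{2s+n+2}=1.$$

The number of nodes and, by Lemma 3(c), the Lipschitz constants of the $G_y$ are bounded by a fixed power of $M$. Take a union bound over the levels, over the variables $\xi_y$, and over a net of $\Omega$ whose mesh is a sufficiently large negative power of $M$. With probability at least $1-1/M$, the noise of every level is then at most $C\varepsilon$ throughout $\Omega$.

**Step 5 (Control laws).** On this event, (21) and Steps 3 and 4 give $|DV-D\tilde V-\hat p|\le C\varepsilon\log M$ on $\Omega$. We also have $|g-\tilde g|\le C\varepsilon$. The ball used in the final projection contains $\kappa(x)$, so $|\hat\kappa-\kappa|\le C\varepsilon\log M$. The projection also ensures that $|\hat\kappa-\kappa|\le C|x|$ always. By Lemma 3(a),

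$$\sup_\Omega\big(J(\cdot,\hat\kappa)-V\big)\le C\int_0^\infty\min\{\varepsilon\log M,\ e^{-ct}\}^2\,dt\le C\varepsilon^2\log^3M.$$

The two exceptional events have total probability at most $2/M\le2\varepsilon^2$, and on them the excess cost is at most $C$. Finally, (4) and (6) give

$$\varepsilon^2\le(\log M)^3\Big(H(M)^{2s-2}+M^{-2s/(2s+n+2)}\Big).$$

This proves Theorem 9. ∎
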